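# Safe Pricing without a Demand Model: The Strength of the Network Sets the Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*— A coordinator who manages demand through prices must respect network capacities while learning how users respond. Known mechanisms that do so from noisy observations assume a parametric price response. We remove that assumption and determine the optimal regret exponent for Lipschitz demand and time-varying capacities, provided that no user can overload the network alone. The exponent is set by one combinatorial quantity, the matroid strength $\kappa$ of the congested part of the network. On a single line, $\kappa$ is the number of users whose consumption can be moved both up and down. Up to logarithmic factors, the minimax regret is $T^{(\kappa+1)/(2\kappa+1)}$ for linear utilities. It is $T^{(3\kappa+1)/(5\kappa+1)}$ for smooth, strongly concave utilities, whether known or private. The lower bounds hold near every regular operating point of every network. For concave utilities, capping each user at its optimal share costs $\Omega(T^{2/3})$ whatever $\kappa$ is, and so does charging self-interested users one price per congested line.**

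## I. Introduction

Hutchinson, Turan and Alizadeh [1] showed how to learn prices for $n$ users while satisfying time-varying capacity constraints at every step. Their mechanism has regret $\mathcal O(\log(T)\sqrt T)$. It requires each price response to be a combination of known basis functions, and safety itself depends on that basis being correct. We ask what can be achieved when there is no such model.

A natural guess is $T^{2/3}$. Finding a price that produces a given consumption to accuracy $\epsilon$ costs about $1/\epsilon$ in regret. As capacities vary, a user's optimal share passes through about $1/\epsilon$ different levels. This gives regret $\epsilon T+\epsilon^{-2}$, or $T^{2/3}$ for the best $\epsilon$.

The guess fails because the constraints in [1] apply to sums over separately priced users. Suppose that two users share a line which we wish to fill. Let the first consume a multiple of $\sqrt\epsilon$, and let the second make up the remainder in multiples of $\epsilon$. They act as the two digits of a number, and only about $2/\sqrt\epsilon$ levels have to be learned. The regret becomes $\epsilon T+\epsilon^{-3/2}$, or $T^{3/5}$. We determine how many digits a general network provides, and show that they can be learned safely.

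We make three contributions.

- We give a mechanism that, with high probability, satisfies all constraints at all steps. Safety needs no assumption on the shape of the demand curves.
- We prove regret bounds $\tilde{\mathcal O}(T^{(\kappa+1)/(2\kappa+1)})$ for linear utilities and $\tilde{\mathcal O}(T^{(3\kappa+1)/(5\kappa+1)})$ for smooth or private utilities.
- We prove matching lower bounds network by network. We also show that two standard designs cannot go below $T^{2/3}$.

**Related work:** The closest results concern (1) safe pricing, (2) nonparametric pricing and (3) the tools that we borrow.

1) *Safe pricing:* The journal version [2] of [1] allows constraint coefficients of either sign and introduces private utilities. It proves $\tilde{\mathcal O}(T^{2/3})$ regret for parametric responses and fixed capacities. For nonparametric utilities, [3] obtains $\mathcal O(\log T)$ regret with noiseless observations and a fixed feasible set. We keep the nonnegative coefficients, noise and varying capacities of [1].

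2) *Nonparametric pricing:* The rate $T^{2/3}$ appears in posted pricing in [4]. It was recently shown to be optimal for revenue with monotone demand and adversarial inventory [5]. For clearing a market against a varying target, [6] obtains $\mathcal O(\sqrt T)$ regret from noiseless observations. These works post one price per step. To our knowledge, an exponent that improves with the number of users, or depends on the constraint matroid, has not appeared before.

3) *Tools:* Our rounding is a form of multistage quantization [7], organized by Edmonds' base packing theorem [8]. The term *strength* follows [9]. Bisection driven by sequential tests is standard [10], as is the passage from $\epsilon^{-d}$ cells to regret $T^{(d+1)/(d+2)}$ [11]. The testing step of the lower bound adapts Assouad's method [12]. From [1] we take the idea of choosing an optimistic allocation first and cautious prices second.

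**Paper Organization:** Section II gives the model and Section III the algorithm. Section IV contains the guarantees and lower bounds, which Section V specializes to radial networks. The longer proofs are in the Appendix.

**Notations:** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. Vector inequalities are entrywise, and $\|\cdot\|$ is the Euclidean norm. The submatrix of $A$ with rows $J$ and columns $E$ is $A_{J,E}$, and $A_J=A_{J,[n]}$. A function is $H$-smooth if its derivative is $H$-Lipschitz. The symbol $\tilde{\mathcal O}$ hides powers of $\log(LT/\delta)$ and constants depending on the other problem parameters.

## II. Problem Setup

There are $n$ users, $p$ constraints and $T$ time steps. At step $t$ the coordinator sees capacities $c^t\in\mathbb R^p_+$, which may depend arbitrarily on the past. It then posts prices $\gamma^t\in[0,1]^n$.

### A. The Individual User Problem

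User $i$ has mean consumption $x_i^t=x_i(\gamma_i^t)$ for an unknown function $x_i$. The coordinator observes $\bar x_i^t=x_i^t+\mu_i^t$. We scale prices so that $0$ is the price floor and $1$ shuts off demand.

**Assumption 1.** *Each $x_i$ takes values in $[0,1]$, and $x_i(1)=0$.*

**Assumption 2.** *Given everything up to the choice of $\gamma^t$, each $\mu_i^t$ is centered and $\sigma$-subgaussian, with $\sigma$ known.*

The unknown consumption at the floor is denoted $u_i=x_i(0)$.

### B. The Central Coordinator's Problem

The network is a known matrix $A=(a_{ji})\in\mathbb R_+^{p\times n}$ without zero rows. With probability at least $1-\delta$, the coordinator must achieve $Ax^t\le c^t$ for all $t$.

**Assumption 3.** *For a known $\eta\in(0,1]$, we have $c_j^t\ge(1+\eta)a_{ji}$ for all $i,j,t$.*

Thus no user can overload the network alone. This is not assumed in [1], but without a model some such condition is needed. Consider one user, capacity $1/2$ and the curves $\min\{1,L(1-\gamma)\}$. The first price below $1$ is chosen with no information about $L$, and it is unsafe when $L$ is large. A policy that is safe for all $L$ therefore serves the user with probability at most $\delta$.

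The total utility is $f(x)=\sum_i f_i(x_i)$. The next assumption is used only for regret.

**Assumption 4.** *Each $x_i$ is non-increasing and $L$-Lipschitz, where $L\ge1$ is unknown. Each $f_i$ is $M$-Lipschitz on $[0,1]$.*

Prices can then induce exactly the allocations $0\le z\le u$, so the benchmark of [1] is

$$\breve x^t\in\arg\max\{f(z):Az\le c^t,\ 0\le z\le u\},\qquad R_T=\sum_{t=1}^T\big[f(\breve x^t)-f(x^t)\big].\tag{1}$$

We treat three settings.

- *Linear:* the $f_i$ are known and linear, as for throughput.
- *Smooth:* the $f_i$ are known and $H$-smooth, as for the shifted logarithms in [1].
- *Private:* the $f_i$ are unknown, $H$-smooth and $\nu$-strongly concave, with $0\le f_i'(0)\le1$. Users are self-interested, so $x_i(\gamma)=\arg\max_{y\in[0,1]}\{f_i(y)-\gamma y\}$.

### C. The Strength of the Network

For constraints $J\subseteq[p]$ and users $F\subseteq[n]$, let $r_J(F)=\operatorname{rank}A_{J,F}$. The *strength* of a set of users $E$ on $J$ is

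$$\kappa(J,E)=\min_{F\subseteq E:\ r_J(F)<r_J([n])}\ \frac{|E\setminus F|}{r_J([n])-r_J(F)},\tag{2}$$

with $\min\emptyset=\infty$. It is the least number of users that must be removed per dimension of control lost over the loads in $J$.

**Assumption 5.** *There are known $\rho\in(0,1]$ and $\kappa=m/q$, with integers $m\ge q\ge1$, such that the following holds. At each step, (1) has a solution $z$ and there are sets $J,E$ with $\kappa(J,E)\ge\kappa$ and*

$$\rho\le z_i\le u_i-\rho\quad(i\in E),\qquad c_j^t-(Az)_j\ge\rho\sum_i a_{ji}\quad(j\notin J).$$

So $J$ contains the congested constraints, and $E$ consists of users with room to move. These sets may change with $t$ and need not be known.

## III. Safe Menu Pricing Algorithm

The algorithm restricts allocations to a finite menu $Q$ and learns prices only for levels derived from that menu. It uses an accuracy $\epsilon$, which is a power of $1/4$, and a tolerance $\Delta\in[\epsilon,\rho]$.

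**The menu.** Let $B\subseteq[n]$ index a basis of the column space of $A_J$. For $y\in\mathbb R^n$, let $P_{J,B}\,y$ be the unique vector supported on $B$ with $A_JP_{J,B}\,y=A_Jy$. Let $\chi\ge1$ bound the $\ell_\infty$ operator norms of all these maps. Set

$$\Lambda=(\Delta/\epsilon)^{1/m},\qquad h_k=\frac{\Delta}{3\chi m}\Lambda^{-k},\quad k=0,\dots,m.$$

The menu $Q$ consists of the numbers in $[0,1]$ of the form $\sum_{k=0}^m\zeta_kh_k$. Here the $\zeta_k$ are integers with $0\le\zeta_0\le\lceil1/h_0\rceil$ and $|\zeta_k|\le2\chi\Lambda$ for $k\ge1$, and at most $q$ of $\zeta_1,\dots,\zeta_m$ are nonzero. Counting gives

$$|Q|\le\frac3{h_0}\binom mq(5\chi\Lambda)^q\le9\chi m(5\chi m)^q\,\Delta^{-1}(\Delta/\epsilon)^{1/\kappa}.\tag{3}$$

The algorithm keeps an upper estimate $b_i$ of $u_i$, initially $1$. At step $t$ it selects the optimistic allocation

$$v^t\in\arg\max\big\{f(v):Av\le c^t,\ v_i\in(Q\cap[0,b_i])\cup\{b_i\}\ \ \forall i\big\}.\tag{4}$$

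**Calibrators.** Let $\beta=\max\{1,2\sigma^2\log(2T^2/\delta)\}$ and $\omega(N)=\sqrt{\beta/N}$, with $\omega(0)=\infty$. The *calibrator* $(i,\ell)$ searches for a price at which user $i$ consumes $\ell\in(0,1]$. It stores a bracket, initially $[0,1]$, and a test price $g$, initially $0$. It also stores the number $N$ and mean $\hat x$ of its readings at $g$. Its *width* is $w(i,\ell)=\min\{1,3\omega(N)\}$.

After each new reading it applies these rules.

1. If $\hat x>\ell+2\omega(N)$, then $g$ becomes the left end of the bracket.
2. If $\hat x<\ell-2\omega(N)$ and $g>0$, then $g$ becomes the right end.
3. If $\hat x<\ell-2\omega(N)$ and $g=0$, the calibrator retires and sets $b_i\leftarrow(\hat x+\omega(N))_+$.

After rule 1 or 2, $g$ moves to the midpoint of the bracket and $N$ returns to $0$. For $\ell\le0$, the calibrator always has test price $1$ and width $0$.

**Making room.** A new test price can produce any consumption, so the other users must make room for it. Their lowered levels may themselves be uncertain. We resolve this by always testing the least certain level involved. For $s\in\mathcal S=\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$, define

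$$\ell_i(s)=v_i^t-\frac{2s}\eta,\qquad W(s)=\max_{i\in[n],\ s'\in\mathcal S,\ s'\le s}w(i,\ell_i(s')),\qquad s^t=\min\{s\in\mathcal S:W(s)\le s\}.\tag{5}$$

The minimum exists because $W(1)\le1$. All levels in (5) lie below $b_i$. Rule 3 lowers $b_i$ below the retiring level, so a retired calibrator is never consulted again.

**Algorithm 1** Safe Menu Pricing

For $t=1,\dots,T$:

1. Compute $v^t$ from (4) and $s^t$ from (5).
2. Choose a calibrator $(i,\ell_i(s'))$ that attains $W(s^t)$, and post its test price to user $i$.
3. To each user $k\ne i$, post the test price of $(k,\ell_k(s^t))$.
4. If $s^t>\epsilon$, give the reading $\bar x_i^t$ to the calibrator chosen in step 2.

**Private utilities.** In this setting the algorithm begins with a survey, using $\Delta=\sqrt\epsilon\le1/4$. For each $i$ and $k=0,\dots,1/\Delta$, it posts $k\Delta$ to user $i$ and $1$ to all others for $\lceil\beta/\Delta^2\rceil$ steps. Let $\hat x_{ik}$ be the mean reading. The algorithm initializes $b_i$ to $\hat x_{i0}+\Delta$, clipped to $[0,1]$. In (4) it replaces $f_i$ by an antiderivative $\hat f_i$ of

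$$\hat f_i'(y)=\Delta\,\big|\{k\in[1/\Delta]:\hat x_{ik}>y\}\big|,\qquad 2\Delta\le y\le1-2\Delta,\tag{6}$$

where $\hat f_i'$ is extended to $[0,1]$ by its endpoint values.

**Proposition 1.** *Under Assumptions 1 and 2, there is an event $\mathcal E$ of probability at least $1-\delta$ on which every mean of $N$ readings formed by the algorithm has error at most $\omega(N)$. On $\mathcal E$, we always have $b_i\ge u_i$, and every calibrator that has not retired satisfies*

$$|x_i(g)-\ell_+|\le w(i,\ell).\tag{7}$$

*Proof:* Call the readings collected at one price by one calibrator, or at one survey point, a *run*. At most one reading is recorded per step, so a run is identified by its starting step. Fix that step and $N$. Whether a given step contributes one of the first $N$ readings is decided before its noise is drawn. The sum of these noises is therefore $\sigma\sqrt N$-subgaussian, and its absolute value exceeds $\sqrt{\beta N}$ with probability at most $\delta/T^2$. A union bound gives $\mathcal E$, and $b_i\ge u_i$ follows.

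Inequality (7) is immediate if $\ell\le0$ or $w=1$. Otherwise no rule fired at the last reading, so $|\hat x-\ell|\le2\omega(N)$, which gives (7). ∎

## IV. Safety and Regret Analysis

We begin with safety, which needs neither continuity nor monotonicity of demand.

**Theorem 1.** *Under Assumptions 1–3, for any finite menu containing $0$, Algorithm 1 satisfies $Ax^t\le c^t$ for all $t$ on the event $\mathcal E$.*

*Proof:* Any step at which at most one user consumes is safe by Assumption 3. This covers the survey. For another step, write $s=s^t$, $v=v^t$ and $\tau=s/\eta$, and let $i$ be the user chosen in step 2. If $\tau\ge1/2$, all other users receive price $1$, and we are done.

Otherwise, (7) gives $x_i^t\le v_i+s$. For $k\ne i$, it gives either $x_k^t=0$ or

$$x_k^t\le v_k-2\tau+s\le v_k-\tau\le(1-\tau)v_k.$$

Let $\mathbf e_i$ be the $i$th unit vector. Since $(1-\tau)v_i+\tau(1+\eta)\ge v_i+s$, we obtain

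$$x^t\le(1-\tau)v+\tau(1+\eta)\mathbf e_i.$$

Both $v$ and $(1+\eta)\mathbf e_i$ satisfy the capacity constraints, and $A\ge0$. Hence $Ax^t\le c^t$. ∎

Define

$$\mathcal R_\kappa(T)=\begin{cases}T^{(\kappa+1)/(2\kappa+1)}&\text{in the linear setting,}\\ T^{(3\kappa+1)/(5\kappa+1)}&\text{in the smooth and private settings.}\end{cases}$$

**Theorem 2.** *Let Assumptions 1–5 hold and let $T$ be large. Take $\epsilon$ to be the largest power of $1/4$ not exceeding $\mathcal R_\kappa(T)/T$. Take $\Delta=\rho$ in the linear setting and $\Delta=\sqrt\epsilon$ otherwise. Then, on $\mathcal E$,*

$$R_T=\tilde{\mathcal O}\big(\mathcal R_\kappa(T)\big).$$

*Without Assumption 5, the menu $Q=\epsilon\mathbb Z\cap[0,1]$ with $\epsilon\asymp T^{-1/3}$ gives $R_T=\tilde{\mathcal O}(T^{2/3})$.*

*Proof outline:* Base packing supplies $m$ groups of users, each able to adjust all congested loads. Each group corrects the rounding error of the previous one. The loads are then accurate to order $\epsilon$, while individual deviations of order $\Delta$ matter only to second order. Rule (5) charges the cost of making room to the calibrator being tested. Appendix A gives the details.

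For the converse, fix $A$, utilities $f$ and $u\in(0,1]^n$. In the smooth setting let $f$ also be strongly concave. In the private setting $f$ is a nominal utility, and it determines $u$.

Let $c^0$ satisfy Assumption 3 strictly, and let $z^0$ solve (1) at $c^0$. Let $J$ be the set of tight constraints and $E=\{i:0<z_i^0<u_i\}$. We call this operating point *regular* if $J\neq\emptyset$, $A_{J,E}$ has full row rank, and strict complementarity holds. The last condition means that

$$\nabla f(z^0)=A_J^\top\lambda^0+\pi^0,\qquad\lambda^0>0,$$

where $\pi_i^0$ is zero for $i\in E$, positive if $z_i^0=u_i$, and negative if $z_i^0=0$.

**Theorem 3.** *Fix a regular operating point and a neighborhood $U$ of $c^0$, and let $\kappa=\kappa(J,E)$. Let the noises be independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. There is $c_*>0$ such that, for all large $T$, there are capacities $c^1,\dots,c^T\in U$ and a finite family of instances with these properties.*

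1. *Every instance satisfies Assumptions 1–5 with this $\kappa$ and with constants independent of $T$.*
2. *For every policy, even one that knows all capacities in advance, some instance has*

$$\mathbb P\big(\text{a constraint is violated, or }R_T\ge c_*\mathcal R_\kappa(T)\big)\ge1/7.$$

*Proof outline:* A policy can calibrate only $\mathcal O(\epsilon^2T)$ prices per user. The set that attains (2) identifies load directions controlled by few users. A volume argument shows that their calibrated prices miss most capacities, and a testing argument shows that uncalibrated prices are often inaccurate. Appendix B gives the details.

Theorems 2 and 3 determine the minimax exponent for every $\delta<1/7$. The same construction shows that two standard designs lose a power of $T$ whenever $\kappa>1$.

**Theorem 4.** *Theorem 3 holds with $T^{2/3}$ in place of $\mathcal R_\kappa(T)$ in each of these cases.*

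1. *The setting is smooth or private, and $x_i^t>\breve x_i^t$ for any user counts as a violation.*
2. *The setting is private, and the policy charges each $i\in E$ a price $\gamma_i^t=\sum_{j\in J}\lambda_j^ta_{ji}$, for line prices $\lambda^t$ of its choice.*

The first case is how [1] obtains safety when price floors do not bind. The second is the classical dual pricing of congested lines [13].

## V. Application to Distribution Networks

In a radial network, $a_{ji}=1$ if line $j$ lies between user $i$ and the substation, and $a_{ji}=0$ otherwise. Given $J$, group users into *zones* according to their nearest upstream line in $J$. Users with no such line have zero columns in $A_J$ and belong to no zone.

Columns within a zone are equal. Columns from different zones are linearly independent, since ordering their defining lines by depth gives a triangular submatrix with unit diagonal. Hence $r_J(F)$ counts the zones that meet $F$, and

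$$\kappa(J,E)=\min_{\text{zones }Z}|Z\cap E|.$$

The zone with the fewest flexible users therefore sets the exponent.

| Flexible users in that zone | 1 | 2 | 3 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Linear utilities | 2/3 | 3/5 | 4/7 | 11/21 | 1/2 |
| Smooth or private utilities | 2/3 | 7/11 | 5/8 | 31/51 | 3/5 |

Here $P_{J,B}$ adds up the entries within each zone, so $\chi\le n$. For integer $\kappa$ we can take $q=1$, and (3) gives $|Q|\le45n^2\kappa^2\rho^{-1}\epsilon^{-1/\kappa}$ in the linear setting.

Suppose that every zone has at least $\kappa=\lceil\log_2T\rceil$ flexible users and that $T\ge n^3/\rho^2$. Bounds (8) and (9) below, with $\epsilon\asymp\sqrt{n^3/T}$, then give $R_T=\tilde{\mathcal O}(n^{5/2}\sqrt T)$ with no hidden dependence on $n$. For linear utilities, logarithmically many flexible users per zone thus recover the $\sqrt T$ dependence of [1] without basis functions.

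## VI. Conclusion

Safe pricing is possible without a demand model, and its optimal regret exponent is determined by the strength of the congested network. Attaining it requires letting users deviate from their optimal shares so that they correct one another's rounding errors. As in [1], safety concerns mean consumption. We have not optimized the dependence on $n$, the logarithmic factors or the cost of solving the discrete problem (4). The rates for smoother demand curves remain open.

## Appendix

### A. Proof of Theorem 2

We first bound the cost of following the menu, and then the cost of being restricted to it.

**Lemma 1.** *Let $D=1+\lceil\log_2(5L/\epsilon)\rceil$. On $\mathcal E$, summing over the steps after any survey,*

$$\sum_t\|x^t-v^t\|_\infty\le\frac3\eta\Big(\epsilon T+\frac{38\beta nD^2(|Q|+2D)}{\epsilon}\Big).\tag{8}$$

*Proof:* By (5) and (7), $\|x^t-v^t\|_\infty\le3s^t/\eta$. If $s^t>\epsilon$, minimality gives

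$$W(s^t)\ge W(s^t/2)>s^t/2\ge\epsilon.$$

So the calibrator that receives the reading has width above both $\epsilon$ and $s^t/2$. It remains to sum these widths.

A reading is received only when the previous count is below $9\beta/\epsilon^2$. The widths within one run therefore sum to at most

$$1+\sum_{1\le N<9\beta/\epsilon^2}3\sqrt{\beta/N}\le19\beta/\epsilon.$$

Also, $\omega(N)>\epsilon/5$ after every reading, because $\omega(1)\ge1$ and $\omega(N)\ge\omega(N-1)/\sqrt2$ for $N\ge2$.

When a rule fires, it identifies the sign of $x_i(g)-\ell$ correctly, and $|x_i(g)-\ell|>\omega(N)>\epsilon/5$. Once the test price has left $0$, the bracket thus contains a root of $x_i-\ell$. The $k$th midpoint is within $2^{-k}$ of such a root, so it is abandoned only if $L2^{-k}>\epsilon/5$. Hence each calibrator has at most $D$ runs.

Rule 3 lowers $b_i-u_i$ by more than $\omega(N)>\epsilon/5$ and leaves it in $[0,2\omega(N)]$. It therefore multiplies this gap by at most $2/3$, and it fires only while the gap exceeds $\epsilon/5$. So $b_i$ takes at most $2D$ values. Since $|\mathcal S|\le D$, at most $nD(|Q|+2D)$ calibrators are used. Multiplying these bounds gives (8). ∎

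**Lemma 2.** *Let the $f_i$ be $M$-Lipschitz and $H$-smooth, let $z$ be as in Assumption 5, and let $u_i\le b_i\le1$ for all $i$. Then (4) has a feasible point $v$ with*

$$\|v-z\|_\infty\le\Delta,\qquad f(v)\ge f(z)-nM\epsilon-nH\Delta^2/2.$$

*Proof:* Edmonds' theorem [8] states that a matroid on $X$ with rank function $r$ has $m$ disjoint bases if and only if

$$|X\setminus F|\ge m\,(r(X)-r(F))\quad\text{for all }F\subseteq X.$$

Since $\kappa(J,E)>0$, the columns in $E$ span the column space of $A_J$. Let $X$ consist of $q$ copies of each of these columns. A subset of $X$ whose members come from exactly the users $F$ has rank $r_J(F)$. It omits at least $q|E\setminus F|\ge m(r_J(E)-r_J(F))$ elements. The theorem thus gives bases $B_1,\dots,B_m\subseteq E$ of $A_J$, with each user in at most $q$ of them. Write $P_k=P_{J,B_k}$.

Start from $v_i^{(0)}=\min\{h_0\lceil z_i/h_0\rceil,b_i\}$ and $e^{(0)}=z-v^{(0)}$. For $k=1,\dots,m$, define entrywise

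$$v^{(k)}=h_k\big\lfloor P_ke^{(k-1)}/h_k\big\rfloor,\qquad e^{(k)}=P_ke^{(k-1)}-v^{(k)}.$$

Then $\|e^{(k)}\|_\infty\le h_k$ for all $k$. For $k\ge1$, both vectors are supported on $B_k$, we have $e^{(k)}\ge0$, and $\|v^{(k)}\|_\infty\le(\chi\Lambda+1)h_k\le2\chi\Lambda h_k$. Put $v=\sum_{k=0}^mv^{(k)}$ and $y=v+e^{(m)}$. Telescoping gives $A_Jy=A_Jz$. Moreover,

$$0\le y_i-v_i\le\epsilon,\qquad\|v-z\|_\infty\le(1+2\chi m)h_0\le\Delta.$$

The constraints in $J$ hold at $v$ because $v\le y$. The others hold because $\Delta\le\rho$. For $i\in E$, the entry $v_i^{(0)}$ is a multiple of $h_0$, at most $q$ further digits are nonzero, and $0\le v_i\le u_i$. So $v_i\in Q\cap[0,b_i]$. For $i\notin E$, we have $v_i=y_i=v_i^{(0)}$, which (4) also allows.

The first-order conditions for (1) give $\nabla f(z)=A_J^\top\lambda+\pi$. Here $\pi_i=0$ if $0<z_i<u_i$, and $\pi_i<0$ only if $z_i=0$. For $i\notin E$ we have $y_i\ge z_i$, with equality if $z_i=0$. Thus $\nabla f(z)^\top(y-z)=\pi^\top(y-z)\ge0$. Consequently $\nabla f(z)^\top(v-z)\ge-nM\epsilon$, and smoothness finishes the proof. ∎

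**Known utilities.** Lemma 2 and the optimality of $v^t$ give

$$R_T\le nT\big(M\epsilon+H\Delta^2/2\big)+nM\sum_t\|x^t-v^t\|_\infty.\tag{9}$$

In the linear setting $H=0$, and we let $d=1/\kappa$. Otherwise $\Delta^2=\epsilon$, and we let $d=(\kappa+1)/(2\kappa)$. In both cases (3) gives $|Q|=\mathcal O(\epsilon^{-d})$, and $\mathcal R_\kappa(T)=T^{(d+1)/(d+2)}$. By Lemma 1,

$$R_T=\tilde{\mathcal O}(\epsilon T+\epsilon^{-1-d})=\tilde{\mathcal O}(\mathcal R_\kappa(T)).\tag{10}$$

**Private utilities.** The survey costs $\tilde{\mathcal O}(\epsilon^{-3/2})$, which fits within (10) since $d\ge1/2$. It remains to show that using $\hat f$ loses only $\mathcal O(\epsilon)$ per step.

For $y\in[0,1)$, we have $x_i(\gamma)>y$ exactly when $\gamma<f_i'(y)$. On $\mathcal E$, definition (6) therefore gives

$$f_i'(y+\Delta)_+-\Delta\le\hat f_i'(y)\le f_i'(y-\Delta)_+,\qquad2\Delta\le y\le1-2\Delta.$$

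So $|\hat f_i'-(f_i')_+|\le(3H+1)\Delta$ on $[0,1]$. Since $f_i'(u_i)\ge0$ and $b_i\le u_i+2\Delta$, it follows that $|\hat f_i'-f_i'|\le(5H+1)\Delta$ on $[0,b_i]$.

Let $z$ and $v$ be as in Lemma 2, and put $\Gamma=f(z)-f(v^t)$. Lowering any coordinate above $u_i$ to $u_i$ preserves feasibility and does not decrease $f$. Hence $z$ maximizes $f$ over all of $\{y\in[0,1]^n:Ay\le c^t\}$, and $\Gamma\ge\frac\nu2\|z-v^t\|^2$. Using $\hat f(v^t)\ge\hat f(v)$,

$$\Gamma\le\mathcal O(\epsilon)+\mathcal O(\Delta)\|v-v^t\|\le\mathcal O(\epsilon)+\mathcal O(\sqrt{\epsilon\Gamma}).$$

Thus $\Gamma=\mathcal O(\epsilon)$, and (10) holds again.

**Without Assumption 5.** Rounding $\breve x^t$ down to multiples of $\epsilon$ gives a feasible point within $\epsilon$ of it in each coordinate. Use this point in place of Lemma 2, with $d=1$. ∎

### B. Proof of Theorems 3 and 4

Below, $C$ denotes positive constants that may change from line to line. They do not depend on $T$, on the policy or on the constant $\tau_3$ introduced in Step 2. Let $\nu$ be the strong concavity modulus of $f$, with $\nu=0$ in the linear setting.

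Write $G=A_{J,E}$, with columns $g_i$, and $r=|J|$. Let $F$ attain (2), and put $S=E\setminus F$ and $r'=r-r_J(F)$, so that $\kappa=|S|/r'$. By minimality, $g_i\ne0$ for $i\in S$. Let $\Pi$ be the orthogonal projection onto the $r'$-dimensional orthogonal complement of $\operatorname{span}\{g_i:i\in F\}$.

**Step 1: Capacities.** For $\xi\in[0,1]^r$, define $z(\xi)$ by $z_i(\xi)=z_i^0$ for $i\notin E$ and, for $i\in E$,

$$z_i(\xi)=\begin{cases}z_i^0+\tau_0g_i^\top\xi&\text{in the linear setting,}\\ (f_i')^{-1}\big(g_i^\top(\lambda^0-\tau_0\xi)\big)&\text{otherwise.}\end{cases}$$

Let $c(\xi)$ equal $Az(\xi)$ on $J$ and $c^0$ elsewhere. For a small constant $\tau_0>0$, these capacities lie in $U$ and satisfy Assumption 3. Moreover, $z(\xi)$ is a regular optimum with the same $J$ and $E$, and with margins uniform in $\xi$. Its constraint multiplier is $\lambda^0$ in the linear setting and $\lambda^0-\tau_0\xi$ otherwise.

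For $i\in E$, the entry $z_i(\xi)$ is an increasing bi-Lipschitz function of $g_i^\top\xi$. This has two consequences.

- For uniform $\xi$ and $i\in S$, the variable $z_i(\xi)$ has bounded density.
- The map $\xi\mapsto Gz_E(\xi)$ is bi-Lipschitz, since $G$ has full row rank and $(\xi-\xi')^\top G(z_E(\xi)-z_E(\xi'))\ge\|G^\top(\xi-\xi')\|^2/C$.

Let $z=z(\xi)$ have multipliers $\lambda,\pi$, and let $x$ be feasible for (1) at $c(\xi)$. Concavity gives

$$f(z)-f(x)\ge\lambda^\top A_J(z-x)+\pi^\top(z-x)+\tfrac\nu2\|x-z\|^2.$$

By strict complementarity, the first two terms sum to at least $\big(\|A_J(z-x)\|_1+\sum_{i\notin E}|z_i-x_i|\big)/C$. Hence

$$f(z)-f(x)\ge\|G(x-z)_E\|/C+\tfrac\nu2\|x-z\|^2.\tag{11}$$

**Step 2: Demand curves.** Fix $\alpha\in\{0,\frac12,1\}$ and $C_0\ge1$, both specified in Step 5. Put $d=\alpha+(1-\alpha)/\kappa$. Let $\epsilon$ be the largest power of $1/4$ not exceeding $\tau_3T^{-1/(2+d)}$, where $\tau_3>0$ is small, and let $\Delta=\epsilon^\alpha$.

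For known utilities, take the nominal curve $x_i^0(\gamma)=u_i(1-\gamma)$ and $I_i=[0,1]$. For private utilities, let $x_i^0$ be the response of $f_i$ and $I_i=[f_i'(u_i),f_i'(0)]$. In both cases, $x_i^0$ is decreasing and bi-Lipschitz on $I_i$, and constant on either side.

Divide $I_i$ into $1/\epsilon$ equal intervals, whose endpoints we call nodes. For each interior node $k$, let $\phi_{ik}$ be the piecewise linear hat function that is $1$ at $k$ and $0$ at all other nodes. For a binary array $\theta$, set

$$x_i^\theta=x_i^0+\tau_1\epsilon\sum_k\theta_{ik}\phi_{ik}\quad(i\in S),\qquad x_i^\theta=x_i^0\quad(i\notin S).$$

Choose $\tau_1>0$ so that the change in slope, at most $\tau_1/|I_i|$, is below half the least absolute slope of $x_i^0$ on $I_i$. These curves satisfy Assumptions 1 and 4 uniformly and have the same $u$.

In the private setting, define $(f_i^\theta)'$ as the inverse of $x_i^\theta|_{I_i}$ on $[0,u_i]$, and as $f_i'$ elsewhere. Then $f_i^\theta$ has response $x_i^\theta$, is $2H$-smooth and $\nu/2$-strongly concave, and satisfies $|(f_i^\theta)'-f_i'|\le C\epsilon$. In the other settings put $f^\theta=f$. In all cases, (11) gives

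$$f^\theta(z)-f^\theta(x)\ge\|G(x-z)_E\|/C+\tfrac\nu4\|x-z\|^2-C\epsilon^2.\tag{12}$$

In particular, the private optimum lies within $C\epsilon$ of $z$. So every instance satisfies Assumption 5 with a fixed $\rho>0$.

Given a sequence $\xi^t$, write $z^t=z(\xi^t)$ and $c^t=c(\xi^t)$. Let $\tau_2=\frac15\tau_1\min_{i\in S}\|g_i\|$. Call step $t$ *accurate* if

$$|x_i^t-z_i^t|\le C_0\Delta\quad\forall i\in S,\qquad\|G(x^t-z^t)_E\|\le\tau_2\epsilon.\tag{13}$$

**Step 3: Few prices serve few capacities.** Set

$$N_0=\Big\lfloor\Big(\frac{\sigma}{16n\tau_1\epsilon}\Big)^2\Big\rfloor,\qquad K=2+\frac{2T}{N_0}.$$

Then $K\epsilon^d\le2\epsilon^d+C\tau_3^{2+d}$, which is as small as we wish for small $\tau_3$ and large $T$.

Let $V=(V_i)_{i\in S}$, where each $V_i$ is a set of at most $K$ nodes. Say that $V$ *matches* $\xi$ if one can choose a node from each $V_i$ whose nominal consumptions $y_i$ satisfy

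$$|y_i-z_i(\xi)|\le C_1\Delta\quad\forall i\in S,\qquad\Big\|\Pi\Big(Gz_E(\xi)-\sum_{i\in S}g_iy_i\Big)\Big\|\le C_1\epsilon.\tag{14}$$

Under any $\theta$, the consumption at a price is within $C\epsilon$ of the nominal consumption at the nearest node. Also $\Pi g_i=0$ for $i\in F$. We can therefore fix $C_1$ so that the nearest nodes satisfy (14) at every accurate step.

Fix $V$, draw $\xi$ uniformly, and partition $[0,1]^r$ into cubes of side $\Delta$. Let $n_i$ count the nodes of $V_i$ that meet the first condition of (14) at some point of the cube containing $\xi$. Each has nominal consumption within $C\Delta$ of $z_i(\xi)$, so bounded density gives $\mathbb En_i\le CK\Delta$. By Markov's inequality, with probability at least $31/32$ the cube has at most $(CK\Delta)^{|S|}$ candidate tuples.

The image of a cube under $Gz_E$ has diameter at most $C\Delta$. For one tuple, the second condition of (14) confines this image to a set of volume at most $C\epsilon^{r'}\Delta^{r-r'}$. The inverse map is Lipschitz, so the tuple matches at most a fraction $C(\epsilon/\Delta)^{r'}$ of the cube. Therefore

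$$\mathbb P(V\text{ matches }\xi)\le\frac1{32}+C(K\Delta)^{|S|}\Big(\frac\epsilon\Delta\Big)^{r'}=\frac1{32}+C(K\epsilon^d)^{|S|}\le\frac1{16}.$$

Now draw $\xi^1,\dots,\xi^T$ independently. By Hoeffding's inequality, a fixed $V$ matches more than $T/8$ of them with probability at most $e^{-T/128}$. There are at most $2^{n(1+1/\epsilon)}=e^{o(T)}$ choices of $V$. For large $T$, we can thus fix a sequence of which *every* $V$ matches at most $T/8$ terms.

**Step 4: Uncalibrated prices are often inaccurate.** Step $t$ *visits* $(i,k)$ if $\phi_{ik}(\gamma_i^t)>0$. The total visit counts $N_{ik}$ satisfy $\sum_kN_{ik}\le2T$. *Charge* step $t$ to $(i,k)$ if $i$ is the first user in $S$ whose nearest node $k$ is interior and has had fewer than $N_0$ earlier visits.

Let $V_i$ consist of the two end nodes and all nodes with $N_{ik}\ge N_0$. Then $|V_i|\le K$, and $V$ matches every accurate step that is not charged. By Step 3, there are at most $T/8$ such steps on any trajectory.

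Fix $(i,k)$. Let $Y_{ik}\le\min\{N_0,N_{ik}\}$ count the steps charged to it. Let $Y_{ik}^\theta$ count those whose prices would be accurate under $\theta$. Both counts are functions of the price sequence.

Let $\theta'$ be $\theta$ with entry $(i,k)$ flipped. At a step charged to $(i,k)$ we have $\phi_{ik}\ge1/2$, so the flip moves $Gx_E$ by more than $2\tau_2\epsilon$. Hence

$$Y_{ik}^\theta+Y_{ik}^{\theta'}\le Y_{ik}.\tag{15}$$

The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\frac{(\tau_1\epsilon)^2}{2\sigma^2}\,\mathbb E_\theta N_{ik}.$$

For any bounded $Y$, Cauchy–Schwarz and the Hellinger bound $\int(\sqrt{d\mathbb P_\theta}-\sqrt{d\mathbb P_{\theta'}})^2\le\mathrm{KL}$ [12] give

$$|\mathbb E_\theta Y-\mathbb E_{\theta'}Y|\le\sqrt{2\,\mathrm{KL}\cdot(\mathbb E_\theta Y^2+\mathbb E_{\theta'}Y^2)}.$$

Apply this to $Y=Y_{ik}^{\theta'}$, whose square is at most $N_0N_{ik}$. With (15) and the choice of $N_0$, we get

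$$\mathbb E_\theta Y_{ik}^\theta+\mathbb E_{\theta'}Y_{ik}^{\theta'}\le\mathbb E_\theta Y_{ik}+\frac{\mathbb E_\theta N_{ik}+\mathbb E_{\theta'}N_{ik}}{16n}.$$

Average over uniform $\theta$ and sum over $(i,k)$. The left side becomes twice the expected number of accurate charged steps, and the right side is at most $T+T/4$. Adding the uncharged steps, the expected number of accurate steps is at most $5T/8+T/8=3T/4$.

So, for some $\theta$, the number of inaccurate steps has mean at least $T/4$. Since that number is at most $T$,

$$\mathbb P_\theta(\text{at least }T/8\text{ steps are inaccurate})\ge1/7.\tag{16}$$

**Step 5: From inaccuracy to regret.** On a trajectory without violations, each step has nonnegative regret, which is also at least the right side of (12). It suffices to show that every inaccurate step has regret at least $\epsilon/C$. Then (16) gives a lower bound of order $\epsilon T\asymp T^{(d+1)/(d+2)}$.

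*Theorem 3.* Take $C_0=1$. In the linear setting take $\alpha=0$, so that only the second condition of (13) can fail. Otherwise take $\alpha=1/2$. In both cases, (12) shows that an inaccurate step has regret at least $\epsilon/C$ for large $T$. The resulting values $d=1/\kappa$ and $d=(\kappa+1)/(2\kappa)$ give $\mathcal R_\kappa(T)$.

*Theorem 4.* Take $\alpha=1$, so that $d=1$ and $\Delta=\epsilon$. Write $y=(x^t-z^t)_E$. By (12), for a large enough $C$, a step with regret below $\epsilon/C$ has $\|Gy\|\le\tau_2\epsilon$ and $\|y\|\le\sqrt\epsilon$. We show that it also has $|y_i|\le C_0\epsilon$ for all $i\in S$, with a suitable constant $C_0$, and is therefore accurate.

In case 1, the bound $x^t\le\breve x^t$ gives $y_i\le C\epsilon$ for every $i\in E$. Each $i\in S$ has a positive coefficient in some row of $G\ge0$. That row of $Gy$ is at least $-\tau_2\epsilon$, so $y_i\ge-C\epsilon$.

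In case 2, the users in $E$ are interior because $\|y\|\le\sqrt\epsilon$. Thus $(f_i^\theta)'(x_i^t)=g_i^\top\lambda^t$ for $i\in E$. The vector $\psi=(\nabla f(z^t)-\nabla f(x^t))_E$ therefore lies within $C\epsilon$ of the range of $G^\top$, and $\|\psi\|\le H\|y\|$. Split $y=y'+y''$, with $y'$ in that range and $y''\in\ker G$. Then $\|y'\|\le C\epsilon$, and

$$\nu\|y\|^2\le\psi^\top y'+\psi^\top y''\le C\epsilon\|y\|.$$

Hence $\|y\|\le C\epsilon$, as required. ∎
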